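# Counterfactual Identifiability of Non-Bijective Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study counterfactual identifiability when a generation mechanism $V=f(X,U)$ loses information about its exogenous variable $U$. We show that, under the backdoor criterion, variability can take the place of bijectivity. Consider real-analytic mechanisms with bounded noise and $\dim U<\dim X+\dim V$, of full rank in $U$ if $V$ is a vector. For almost every such mechanism, the observational distribution determines the joint law of all potential outcomes, provided the backdoor variable is complete for the noise. The mechanism, the noise law and the noise dimension are all unknown, and treatments need to be observed only on a small open set. We also give a criterion that can be checked for a given mechanism, and show that fitting non-invertible generative models yields consistent counterfactuals.

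## 1 Introduction

*To them, I said, the truth would be literally nothing but the shadows of the images.* (Plato, *Republic*, Book VII)

Observations ($\mathcal L_1$) and experiments ($\mathcal L_2$) reveal one outcome per unit. Counterfactual ($\mathcal L_3$) questions concern several outcomes of the same unit: given how a patient responded to one combination of doses, how would they have responded to another? Such questions cannot be answered without assumptions (Pearl, 2009; Bareinboim et al., 2022).

For continuous outcomes, the usual assumption is that the outcome $V=f(X,U)$ determines the noise $U$ once the treatment $X$ is known. Nasr-Esfahany et al. (2023) call such an $f$ a *Bijective Generation Mechanism (BGM)*. They prove that a BGM is counterfactually identifiable when a backdoor variable $Z$ varies the law of $U$ sufficiently.

Bijectivity has a strong consequence: two units with the same outcome under one treatment have the same outcome under every treatment. This fails as soon as one measurement reflects two separate traits, such as sensitivities to two drugs. Counterfactuals are then random even given the factual outcome, and no BGM can represent them.

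In this paper, we prove identifiability without bijectivity. The requirement $\dim U=\dim V$ is replaced by

$$\dim U<\dim X+\dim V,$$

and variability takes the form of *completeness* of $Z$ (§4). For almost every analytic mechanism in this range, subject to a rank condition for vector outcomes, the observational distribution determines the law of the whole response function $x\mapsto f(x,U)$ (§5). For example, a scalar outcome with $k$ continuous parents may have $k$ hidden traits, which may enter nonlinearly and non-monotonically.

The theorem compares two models and asks different things of them. One must have a generic, low-dimensional mechanism. The other must be complete, and its noise may have any dimension. Consequently, the dimension bound need not be assumed of nature. If the true model is complete and has analytic responses, any low-dimensional model covered by the theorem that fits the data has the true counterfactuals (§6).

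## 2 Preliminaries

**Notation:** The treatment $X$ takes values in a connected open set $\mathcal X\subseteq\mathbb R^k$, and the outcome $V$ in $\mathbb R^d$. The backdoor variable $Z$ takes values in a Polish space. *Analytic* means real-analytic. We write $\mathcal C$ for the Polish space of continuous maps $\mathcal X\to\mathbb R^d$ under locally uniform convergence.

**Response Functions and Counterfactuals:** The *response function* of a unit is $\Gamma=f(\cdot,U)\in\mathcal C$. Its potential outcomes are $V_x=\Gamma(x)$, and $V=\Gamma(X)$. Two models are *counterfactually equivalent* if they give the same law to $(X,Z,\Gamma)$. They then agree on every joint law of potential outcomes, and on $P(V_{x'}\mid X=x,V=v,Z=z)$ for almost every evidence $(x,v,z)$.

**Completeness:** $Z$ is *(boundedly) complete* for a random element $W$ if, for bounded measurable $\phi$,

$$\mathbb E[\phi(W)\mid Z]=0\ \text{ a.s.}\quad\Longrightarrow\quad\phi(W)=0\ \text{ a.s.}$$

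This is the standard nonparametric analogue of a rank condition (Newey & Powell, 2003). It holds for $U$ if $P(du\mid z)\propto e^{\lambda(z)\cdot u}P_0(du)$ and the support of $\lambda(Z)$ has nonempty interior, where $P_0$ and $\lambda$ may be unknown. Completeness for $U$ implies completeness for $\Gamma$.

**Almost Every Mechanism:** Following Hunt et al. (1992), we fix an arbitrary analytic mechanism and add a polynomial perturbation. "Almost every" refers to Lebesgue measure on the coefficients of the perturbation.

## 3 Related Work

**Invertible Mechanisms:** Our starting point is the backdoor theorem of Nasr-Esfahany et al. (2023). Braun et al. (2026) treat discrete treatments in that setting and describe the remaining ambiguity as a symmetry group. Other results use triangular mechanisms (Chen & Du, 2025; Tan et al., 2026) or optimal transport (Ribeiro et al., 2025). All of them assume invertibility in the noise. Nonlinear ICA with auxiliary variables likewise assumes an injective mixing function (Khemakhem et al., 2020).

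**Non-Invertible Mechanisms:** Without invertibility, one usually obtains local average effects (Hoderlein & Mammen, 2007) or bounds (Hausman & Newey, 2016; Melnychuk et al., 2023). Point identification is known when the form of the mechanism is given, as in random coefficient regression (Beran & Millar, 1994), and for finitely many analytic types (Fox & Gandhi, 2009).

For categorical outcomes, Wu & Mao (2025) use trials that share their transition probabilities between potential outcomes. Koch & Imai (2026) characterize identification under a given restriction on the support of the potential outcomes, through functionals that are additive across treatments. Such functionals are also our main tool, but here the support is an unknown continuum of response functions.

**Integral Geometry:** The map from the law of $U$ to the laws of the $V_x$ is a generalized Radon transform. For *known* analytic $f$, its local injectivity follows from support theorems under the Bolker condition (Boman & Quinto, 1987; Mazzucchelli et al., 2023). Our problem is to recover the transform together with its input, from limited data.

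**Borrowed Techniques:** The idea that equations describe the range of an overdetermined transform is developed by Guillemin & Sternberg (1979). Lemma A.1 is an elementary relative of the division theorem of Sato et al. (1973), proved by the iteration of Ovsyannikov (1965). We also use layer stripping, as in Uhlmann & Vasy (2016), and a multi-point dimension count in the spirit of Sontag (2002).

## 4 Problem Formulation

Fix a nonempty open set $\mathcal X_0\subseteq\mathcal X$, which may be arbitrarily small.

**Backdoor Model:** A *backdoor model* consists of random elements $(X,Z,U)$ and a measurable mechanism $f$, with $V:=f(X,U)$, such that

1. (BC) $U\perp\!\!\!\perp X\mid Z$.
2. (Positivity) For almost every $z$, $P_{X\mid Z=z}$ has a density that is positive on $\mathcal X_0$.
3. (Analytic responses) $f(\cdot,u)$ is analytic on $\mathcal X$ for every $u$.

The noise may take values in any measurable space. As in the bijective backdoor theorem, $Z$ does not enter $f$ directly. The model is *complete* if $Z$ is complete for $\Gamma$.

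Next, fix a compact set $\mathcal U$ inside an open set $\Omega\subseteq\mathbb R^m$.

**Definition 4.1.** *(Rigidity)* An analytic mechanism $f:\mathcal X\times\Omega\to\mathbb R^d$ is *rigid* if the following holds. Let $\mathcal M$ be any backdoor model with mechanism $f$ and $U\in\mathcal U$, and let $\hat{\mathcal M}$ be any complete backdoor model. If $\mathcal M$ and $\hat{\mathcal M}$ produce the same $P_{X,V,Z}$, then they are counterfactually equivalent.

In particular, a complete model with a rigid mechanism is counterfactually identifiable within the class of *all* complete backdoor models.

## 5 Identifiability

We give two sets of conditions for rigidity. The proofs are in Appendix A.

### 5.1 Generic Mechanisms

**Theorem 5.1.** *Let $f_0:\mathcal X\times\Omega\to\mathbb R^d$ be analytic and let $N\ge12(k+d)^2$. For almost every polynomial map $\Pi:\mathbb R^{k+m}\to\mathbb R^d$ of degree at most $N$, the mechanism $f=f_0+\Pi$ is rigid if*

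1. *(Dimension) $m<k+d$.*
2. *(Rank) Either $d=1$, or there is $x^*\in\mathcal X_0$ such that $\partial_uf(x^*,u)$ has rank $d$ for all $u\in\mathcal U$.*

For a scalar outcome, the only condition is $m\le k$. For a vector outcome, the rank condition holds for all small $\Pi$ once it holds for $f_0$.

The exceptional set does not depend on the law of $(X,Z,U)$. The noise may have an analytic density or no density, and its coordinates may be dependent.

### 5.2 A Checkable Criterion

Put $n=k+d-1$ and $\theta=(x,\eta)\in\mathcal X\times\mathbb R^{d-1}\subseteq\mathbb R^n$. We encode a response function $\gamma$ by the scalar function

$$\gamma^\flat(\theta)=\eta_1\gamma_1(x)+\dots+\eta_{d-1}\gamma_{d-1}(x)+\gamma_d(x).$$

Define

$$F(\theta,u)=f(\cdot,u)^\flat(\theta),\qquad J=(F,\nabla_\theta F)\in\mathbb R^{n+1},\qquad M=\partial_uJ .$$

For $d=1$, the vector $J$ consists of a unit's outcome and its marginal treatment effects.

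**Theorem 5.2.** *An analytic mechanism $f$ is rigid if, at some $\theta^*\in\mathcal X_0\times\mathbb R^{d-1}$,*

1. *(First-order injectivity) $J(\theta^*,\cdot)$ is injective on $\mathcal U$, and $M$ has rank $m$ there.*
2. *(Curvature) For every $u\in\mathcal U$ and every symmetric matrix $S\ne0$ with $S\nabla_uF=0$, the vector $\sum_{\alpha,\beta}S_{\alpha\beta}\,\partial_{u_\alpha}\partial_{u_\beta}J$ is outside the column space of $M$.*

The first condition asks that the outcome *together with its unobserved marginal effects* determine the noise. Both conditions persist under $C^3$-small analytic changes of $f$.

**Ideal Treatments:** Let $k=m=2$ and $f(x,u)=-|x-u|^2$, so that $u$ is a unit's best treatment. Take $x^*\in\mathcal X_0\setminus\mathcal U$. Then $J=(-|x^*-u|^2,\,2(u-x^*))$ satisfies condition 1. An admissible $S$ has rank one, and $(-2\operatorname{tr}S,0,0)$ is outside the column space of $M$. This mechanism and all nearby analytic ones are therefore rigid.

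**Analytic BGMs:** Suppose $f(x^*,\cdot)$ is an injective immersion, and recode the outcome as $(V,VV^\top)$. Condition 1 then holds. A failure of condition 2 would give $(\partial_uf)S(\partial_uf)^\top=0$, which forces $S=0$. Thus a complete analytic BGM of this kind, with bounded noise, is identifiable even against complete competitors that are not bijective.

### 5.3 The Role of the Assumptions

The ideal treatment model illustrates the argument. All of its responses satisfy

$$\Delta\gamma=-4,\qquad\Delta(\gamma^2)=-16\gamma .$$

These identities are linear in $\gamma$ and $\gamma^2$, so they are visible in the conditional moments of $V$ given $(X,Z)$. Completeness transfers them to the individual responses of a competitor, and their only solutions are the functions $-|x-u|^2$.

A general mechanism offers no such formulas. We construct substitutes near the upper edge of the support of the data. These identify an outer layer of units, which can then be removed from both models.

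Appendix A.4 shows that completeness cannot be dropped, and that "almost every" cannot be replaced by "every".

## 6 Learning and Counterfactual Estimation

The structured generative network of Nasr-Esfahany et al. (2023) can be used with a non-invertible decoder. Draw $(X,Z)$ from the data distribution, draw $U\in\mathcal U$ from a conditional generator given $Z$ alone, and output $f(X,U)$. Condition (BC) holds by construction.

**Proposition 6.1.** *Let the data come from any complete backdoor model, with response function $\Gamma$. Let $(f_t,U_t)$ be a sequence of networks of the above form such that*

1. *(Class) The $f_t$ lie in a set of rigid mechanisms that is compact under locally uniform convergence on $\mathcal X\times\mathcal U$.*
2. *(Fit) $(X,Z,f_t(X,U_t))$ converges in law to $(X,Z,V)$.*

*Then $(X,Z,f_t(\cdot,U_t))$ converges in law to $(X,Z,\Gamma)$.*

Both conditions concern the fitted models, and Theorem 5.2 can certify rigidity.

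Given an exact fit, abduction conditions the law of $U$ given $Z=z$ on $f(x,U)=v$. Prediction passes this posterior through $f(x',\cdot)$. The result is the true counterfactual distribution for almost every evidence. It is generally not a point mass when $m>d$.

## 7 Concluding Remarks

We showed that a complete backdoor variable generically identifies all counterfactuals of non-bijective analytic mechanisms with $\dim U<\dim X+\dim V$ (§5), and that fitting such mechanisms is consistent (§6).

The proof uses analyticity, bounded noise on one side, and continuous treatments. Completeness for continuous noise requires infinitely many values of $Z$, whereas the bijective theorem can work with finitely many. We give no convergence rates. We also do not settle the generic case $\dim U\ge\dim X+\dim V$, where the first-order equation behind our proof disappears.

## A Proofs

### A.1 Rigidity Lemmas

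For a function $g$ of $\theta\in\mathbb R^n$, write $jg=(\theta,g,\nabla g)$. The coordinates of this vector are denoted $(\theta,v,p)$.

#### A.1.1 Removing Derivatives from Integrals

The data reveal integrals of functions of $(\theta,g)$, but not directly those involving $\nabla g$. The first lemma converts the second kind into the first.

Let $\mathbb D_\rho\subset\mathbb C^{2n+1}$ be the open polydisc of radius $\rho$ about $0$. All holomorphic functions below are real at real points. Let $\mathcal Q_\varepsilon$ be the set of real polynomials in $\theta$ of degree at most two whose coefficients have absolute value less than $\varepsilon$.

**Lemma A.1.** *Let $A$ be a symmetric $n\times n$ matrix of bounded holomorphic functions on $\mathbb D_{4R}$, and put $D_i=\partial_{\theta_i}+p_i\partial_v+\sum_jA_{ij}\partial_{p_j}$. There are $\delta,\varepsilon_0,C>0$ with the following property. For every $\ell\in\mathcal Q_{\varepsilon_0}$ and every bounded holomorphic $\varphi$ on $\mathbb D_{4R}$, there are holomorphic functions $\psi(\theta,v)$ and $w_i(\theta,v,p)$ on $\mathbb D_\delta$ such that*

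$$\varphi=\psi+\sum_iD_i\big[(v-\ell(\theta))\,w_i\big].\tag{1}$$

*These functions and their first two derivatives are bounded by $C\sup|\varphi|$. Moreover:*

1. *At every point $j\ell(\theta)\in\mathbb D_\delta$,*
$$\partial_{p_j}w_i+\partial_{p_i}w_j=\partial_{p_i}\partial_{p_j}\varphi.\tag{2}$$
2. *Let $g$ be $C^2$ on a closed ball. Suppose $\{g\ge\ell\}$ lies in the interior of the ball and $jg\in\mathbb D_\delta$ on this set. With $\Lambda=\nabla^2g-A(jg)$,*
$$\int_{g>\ell}\psi(\theta,g)\,d\theta=\int_{g>\ell}\varphi(jg)\,d\theta+\int_{g>\ell}(g-\ell)\sum_{i,j}\Lambda_{ij}\,\partial_{p_j}w_i(jg)\,d\theta.\tag{3}$$

*Proof.* Use the coordinates $t=v-\ell(\theta)$ and $q=p-\nabla\ell(\theta)$. For $Y=(Y_1,\dots,Y_n)$,

$$\sum_iD_iY_i=\sum_iq_i\,\partial_tY_i+LY,\qquad LY=\sum_i\partial_{\theta_i}Y_i+\sum_{i,j}(A_{ij}-\partial_i\partial_j\ell)\,\partial_{q_j}Y_i .$$

For small $\varepsilon_0$, the function $\varphi$ and the coefficients of $L$ are holomorphic on $\mathbb D_{3R}$ in the new coordinates, with bounds independent of $\ell$.

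Define $\beta=(\beta_1,\dots,\beta_n)$ by

$$\beta_i\phi=\frac{\phi(\theta,t,q_1,\dots,q_i,0,\dots,0)-\phi(\theta,t,q_1,\dots,q_{i-1},0,\dots,0)}{q_i}.$$

Then $\phi=\phi|_{q=0}+\sum_iq_i\beta_i\phi$.

Let $\|\cdot\|_\rho$ be the supremum norm over the $(\theta,q)$-polydisc of radius $\rho$. The Schwarz lemma gives $\|\beta_i\phi\|_\rho\le2\|\phi\|_\rho/\rho$. Together with Cauchy's estimates, this gives a constant $C_0$ such that

$$\|\beta LY(t)\|_{\rho'}\le\frac{C_0}{\rho-\rho'}\,\|Y(t)\|_\rho\qquad(R\le\rho'<\rho\le2R,\ |t|<R).$$

Set $Y^{(0)}=\int_0^t\beta\varphi$ and $Y^{(l+1)}=-\int_0^t\beta LY^{(l)}$. Passing from radius $2R$ to $R$ in $l$ equal steps yields

$$\|Y^{(l)}(t)\|_R\le\frac{\sup|\varphi|}{R}\Big(\frac{C_0l}{R}\Big)^l\frac{|t|^{l+1}}{(l+1)!}\le\sup|\varphi|\,\Big(\frac{eC_0|t|}{R}\Big)^l .$$

Choose $4\delta<\min\{R,R/(2eC_0)\}$. The series $Y=\sum_lY^{(l)}$ converges uniformly on $\mathbb D_{4\delta}$, and it solves

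$$\partial_tY=\beta(\varphi-LY),\qquad Y|_{t=0}=0 .$$

Hence (1) holds with $w=Y/t$ and $\psi=(\varphi-LY)|_{q=0}$. For small $\varepsilon_0$, the original $\mathbb D_\delta$ lies in the new $\mathbb D_{2\delta}$, and Cauchy's estimates give the bounds.

On $v=\ell$, equation (1) reads $\varphi=\psi+\sum_i(p_i-\partial_i\ell)w_i$. Differentiating twice in $p$ at $p=\nabla\ell$ gives (2).

The vector field $(g-\ell)_+\,w(jg)$, extended by zero, is Lipschitz and compactly supported. Its divergence therefore integrates to zero. The divergence vanishes almost everywhere outside $\{g>\ell\}$. On that set it equals

$$\sum_iD_i[(v-\ell)w_i](jg)+(g-\ell)\sum_{i,j}\Lambda_{ij}\,\partial_{p_j}w_i(jg).$$

Combining this with (1) gives (3). ∎

#### A.1.2 A Sufficient Condition for Rigidity

For a nonempty compact $K\subseteq\mathcal U$, put $h_K(\theta)=\max_{u\in K}F(\theta,u)$. Locally, $h_K$ becomes convex after adding a multiple of $|\theta|^2$. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every $\theta$. At such a point, every maximizer $u$ satisfies

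$$J(\theta,u)=(h_K(\theta),\nabla h_K(\theta)).\tag{4}$$

An envelope of true responses is tangent to a true response at each point, so first-order equations cannot exclude it. The next definition describes the envelopes that also pass our second-order test.

**Definition A.2.** *(Balanced envelope)* Let $\Theta$ and $\Omega_1$ be open sets of values of $\theta$ and $u$. A *balanced envelope* in $\Theta\times\Omega_1$ consists of an analytic immersion $c$ from an open subset of $\mathbb R^r$, $r\ge1$, into $\Omega_1$, and an analytic map $s(\theta)$ from a nonempty open subset of $\Theta$ into the domain of $c$. With $G(\theta,s)=\nabla_s^2[F(\theta,c(s))]$, we require at every $s=s(\theta)$, $u=c(s)$:

1. $M$ has rank $m$, $\nabla_s[F(\theta,c(s))]=0$, and $G$ is invertible.
2. For every $(a,b)\in\mathbb R\times\mathbb R^n$ with $(a,b)M=0$,
$$\operatorname{tr}\big(G^{-1}(aG+b\cdot\nabla_\theta G)\big)=0,\tag{5}$$
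where $\nabla_\theta$ is taken at fixed $s$.

**Lemma A.3.** *An analytic mechanism $f$ is rigid if there are open sets $\emptyset\ne\Theta\subseteq\mathcal X_0\times\mathbb R^{d-1}$ and $\mathcal U\subset\Omega_1\subseteq\Omega$ such that*

1. *(Exposure) For every nonempty compact $K\subseteq\mathcal U$ and almost every $\theta\in\Theta$, the function $F(\theta,\cdot)$ has a unique maximizer on $K$, and $M$ has rank $m$ there.*
2. *(Envelopes) There is no balanced envelope in $\Theta\times\Omega_1$.*

*Proof.* Let $\mathcal M$ and $\hat{\mathcal M}$ be as in Definition 4.1, with the same observational law. Let $\mu_z$ and $\hat\mu_z$ be the conditional laws of their response functions $\Gamma$ and $\hat\Gamma$ given $Z=z$. By (BC), it suffices to show that $\mu_z=\hat\mu_z$ for almost every $z$.

**Step 1: Remove the part on which the models agree.** Let $O_*$ be the union of all open subsets of $\mathcal C$ on which the restrictions of $\mu_z$ and $\hat\mu_z$ agree for almost every $z$. Countably many of these sets cover $O_*$, so the restrictions agree on $O_*$. Put

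$$\mathcal K=\mathcal C\setminus O_*,\qquad K=\{u\in\mathcal U:f(\cdot,u)\in\mathcal K\}.$$

The set $K$ is compact. If it is empty, both measures give full mass to $O_*$ and we are done. Suppose it is not.

Choose $\theta_0\in\Theta$ at which exposure holds, with maximizer $u_0$, and at which $h=h_K$ has a second-order expansion. Let $\ell_0$ be its Taylor polynomial plus $|\theta-\theta_0|^2$. On a small closed ball $B\subset\Theta$ about $\theta_0$, we have $F\le\ell_0$ on $B\times K$, with equality only at $(\theta_0,u_0)$.

Translate $\theta_0$ to $0$, and subtract $\ell_0$ from $F$, from $h$ and from every $\gamma^\flat$. This does not affect Definition A.2. Now

$$F\le0\text{ on }B\times K,\ \text{ with equality only at }(0,u_0),\qquad J(0,u_0)=0.\tag{6}$$

For bounded Borel $\psi$, put $I_\psi(\gamma)=\int_B\psi(\theta,\gamma^\flat(\theta))\,d\theta$. By (BC) and positivity, $\gamma(x)$ has the same law under $\mu_z$ and $\hat\mu_z$ for almost every $z$ and almost every $x\in\mathcal X_0$. Applying Fubini's theorem and subtracting the integrals over $O_*$ gives

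$$\int_{\mathcal K}I_\psi\,d\mu_z=\int_{\mathcal K}I_\psi\,d\hat\mu_z\quad\text{for almost every }z.\tag{7}$$

Completeness of $\hat{\mathcal M}$, applied to $\mathbf 1_{\mathcal K}I_\psi$, therefore gives

$$I_\psi(f(\cdot,u))=0\ \text{ for all }u\in K\quad\Longrightarrow\quad I_\psi(\hat\Gamma)=0\ \text{ a.s. on }\{\hat\Gamma\in\mathcal K\}.\tag{8}$$

Taking $\psi=\mathbf 1\{v>h(\theta)\}$ shows that $\hat\Gamma^\flat\le h$ on $B$, almost surely on $\{\hat\Gamma\in\mathcal K\}$.

**Step 2: Construct identities for the responses of $\mathcal M$.** Since $M(0,u_0)$ has rank $m$, there is an analytic map $T(\theta,v,p)$ near $0$ with $T(\theta,J(\theta,u))=u$ near $(0,u_0)$. Define

$$A=(\nabla_\theta^2F)(\theta,T),\qquad H=(v,p)-J(\theta,T).$$

For small $R$, the maps $T$, $A$ and $H$ extend to bounded holomorphic maps on $\mathbb D_{4R}$. Take $\delta$ and $\varepsilon_0$ from Lemma A.1.

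Choose a bounded open neighborhood $\Theta_0\times\Omega_0\subset B\times\Omega_1$ of $(0,u_0)$ on which $jF\in\mathbb D_\delta$ and $T(jF)=u$. On this neighborhood, $M$ has rank $m$, and

$$H(jF)=0,\qquad\nabla_\theta^2F=A(jF).\tag{9}$$

By (6) and compactness, there is $\varepsilon\in(0,\varepsilon_0)$ such that, for all $\ell\in\mathcal Q_\varepsilon$ and $\theta\in B$:

- If $u\in K$ and $F(\theta,u)\ge\ell(\theta)$, then $u\in\Omega_0$.
- If $\ell(\theta)\le v\le h(\theta)$, then $\theta\in\Theta_0$, $(\theta,v,0)\in\mathbb D_\delta$ and $T(\theta,v,0)\in\Omega_0$.

Given $\varphi$ and $\ell\in\mathcal Q_\varepsilon$, take $\psi$ from Lemma A.1 on $\{\ell<v\le h\}$ and extend it by zero. Write $I_{\varphi,\ell}$ for the resulting functional $I_\psi$. It vanishes on every $\gamma$ with $\gamma^\flat\le\ell$ on $B$. By (3) and (9),

$$I_{\varphi,\ell}(f(\cdot,u))=\int_{B\cap\{F(\cdot,u)>\ell\}}\varphi(jF)\,d\theta\qquad\text{if }u\in\Omega_0\text{ and }F(\cdot,u)\le h\text{ on }B.\tag{10}$$

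If $\varphi$ is a component of $H$, it follows that $I_{\varphi,\ell}(f(\cdot,u))=0$ for every $u\in K$. By (8), almost surely on $\{\hat\Gamma\in\mathcal K\}$,

$$I_{\varphi,\ell}(\hat\Gamma)=0\quad\text{for all components }\varphi\text{ of }H\text{ and all }\ell\in\mathcal Q_\varepsilon\text{ with rational coefficients}.\tag{11}$$

**Step 3: Derive two equations for the responses of $\hat{\mathcal M}$.** Consider the open set

$$O=\{\gamma\in\mathcal C:\max_B\gamma^\flat>-\varepsilon/2\}.$$

Fix an analytic $\gamma\in O$ that satisfies (11) and $g:=\gamma^\flat\le h$ on $B$. Let $\theta_1$ maximize $g$ on $B$. By the choice of $\varepsilon$, we have $\theta_1\in\Theta_0$, $jg(\theta_1)\in\mathbb D_\delta$ and $T(jg(\theta_1))\in\Omega_0$.

Fix a small $\tau>0$. For $\theta'$ near $\theta_1$, the polynomial

$$\ell'(\theta)=g(\theta')+\nabla g(\theta')\cdot(\theta-\theta')+\tau|\theta-\theta'|^2$$

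belongs to $\mathcal Q_\varepsilon$ and exceeds $g$ on $B\setminus\{\theta'\}$. Indeed, $g-\ell'$ is strictly concave on a fixed small ball about $\theta_1$, and it is negative outside that ball by continuity in $\theta'$.

Choose $\ell_\nu\to\ell'$ in $\mathcal Q_\varepsilon$ with rational coefficients and $\ell_\nu(\theta')<g(\theta')$. The sets $B_\nu=B\cap\{g>\ell_\nu\}$ have positive volume, and the sets $B\cap\{g\ge\ell_\nu\}$ shrink to $\theta'$. Both $jg$ and $j\ell_\nu$ tend to $jg(\theta')$ uniformly on $B_\nu$. For a component $\varphi$ of $H$ and large $\nu$, equations (3) and (11) give

$$0=\int_{B_\nu}\varphi(jg)\,d\theta+\int_{B_\nu}(g-\ell_\nu)\sum_{i,j}\Lambda_{ij}\,\partial_{p_j}w_i^\nu(jg)\,d\theta.\tag{12}$$

The $w^\nu$ have uniformly bounded first and second derivatives. Dividing (12) by the volume of $B_\nu$ and passing to the limit gives $\varphi(jg(\theta'))=0$.

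This holds for all $\theta'$ near $\theta_1$, so the first integral in (12) is exactly zero for large $\nu$. Now divide (12) by $\int_{B_\nu}(g-\ell_\nu)\,d\theta$ instead. By (2) and the symmetry of $\Lambda$, the limit is $\frac12\operatorname{tr}(\Lambda\,\varphi_{pp}(jg))$ at $\theta'$. Hence, near $\theta_1$,

$$H(jg)=0,\qquad\operatorname{tr}\big(\Lambda\,\varphi_{pp}(jg)\big)=0,\tag{13}$$

for every linear combination $\varphi$ of the components of $H$.

**Step 4: Solve these equations.** Put $u(\theta)=T(jg(\theta))\in\Omega_0$. The first equation in (13) says that

$$g(\theta)=F(\theta,u(\theta)),\qquad\nabla g(\theta)=(\nabla_\theta F)(\theta,u(\theta)).\tag{14}$$

Suppose $u(\cdot)$ is not constant near $\theta_1$. By the constant rank theorem, on a smaller open set we can write $u=c\circ s$, where $s$ is an analytic submersion into $\mathbb R^r$, $r\ge1$, and $c$ is an analytic immersion. Put $\tilde F(\theta,s)=F(\theta,c(s))$.

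Differentiating the first identity in (14) and using the second gives $\tilde F_s\,s'=0$. Thus $\tilde F_s=0$ at $s=s(\theta)$. Differentiating this gives $Gs'+\tilde F_{s\theta}=0$.

The matrix $Mc'$ has rank $r$ and its first row $\tilde F_s$ vanishes, so $\tilde F_{s\theta}$ has rank $r$. Therefore $G$ is invertible. Differentiating the second identity in (14) now gives

$$\Lambda=-\tilde F_{\theta s}\,G^{-1}\tilde F_{s\theta}.$$

At a fixed $\theta$, let $(a,b)M=0$ and take $\varphi=(a,b)\cdot H$. Since $\partial_{(v,p)}H=\mathrm{Id}-M\,\partial_{(v,p)}T$, we have $(\varphi_v,\varphi_p)=(a,b)$ at $jg(\theta)$. By (9), $\varphi(\theta,\tilde F,\nabla_\theta\tilde F)=0$ identically in $s$. Differentiating twice in $s$ at $s(\theta)$, where $\tilde F_s=0$, gives

$$aG+b\cdot\nabla_\theta G+\tilde F_{s\theta}\,\varphi_{pp}\,\tilde F_{\theta s}=0 .$$

Multiply by $G^{-1}$ and take the trace. The left side of (5) then equals $\operatorname{tr}(\Lambda\varphi_{pp})$, which vanishes by (13). So $(c,s)$ is a balanced envelope, contrary to assumption.

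Hence $u(\cdot)$ is a constant $u\in\Omega_0$, and $\gamma^\flat=F(\cdot,u)$ on an open set. Comparing coefficients of $\eta$ and using analytic continuation gives $\gamma=f(\cdot,u)$ on $\mathcal X$.

**Step 5: Match the two laws on $O$.** In both models, almost every $\gamma\in O\cap\mathcal K$ has the form $f(\cdot,u)$ with $u\in\Omega_0$ and $F(\cdot,u)\le h$ on $B$. For $\mathcal M$ this follows from the choice of $\varepsilon$, and for $\hat{\mathcal M}$ from Steps 1–4. The value $u=T(j\gamma^\flat(0))$ is a measurable function of $\gamma$.

Let $\operatorname{vol}(u)>0$ be the volume of $B\cap\{F(\cdot,u)>-\varepsilon/2\}$. For a monomial $\chi$ on $\mathbb R^m$, take $\varphi=\chi\circ T$ and $\ell\equiv-\varepsilon/2$. Equations (7) and (10) give

$$\int_{O\cap\mathcal K}\chi(u)\operatorname{vol}(u)\,d\mu_z=\int_{O\cap\mathcal K}\chi(u)\operatorname{vol}(u)\,d\hat\mu_z .$$

For almost every $z$, this holds for all monomials at once. Finite measures on a bounded set are determined by their moments, and the weight $\operatorname{vol}$ is positive. So $\mu_z$ and $\hat\mu_z$ agree on $O\cap\mathcal K$, and hence on $O$.

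Thus $O\subseteq O_*$. But $f(\cdot,u_0)\in O\cap\mathcal K$, a contradiction. ∎

### A.2 Theorem 5.1

*Proof.* We verify the two conditions of Lemma A.3.

**Reduction to $m=n$.** If $m<n$, add $n-m$ noise coordinates on which $f_0$ does not depend, and replace $\mathcal U$ by $\mathcal U\times\{0\}$. Setting the new coordinates to zero is a linear surjection between the two spaces of perturbations. The rank condition passes from a mechanism to any extension, and rigidity passes back. By Fubini's theorem, it suffices to treat $m=n$.

**Definable sets.** Let $\mathcal X_1$ be an open rational box with compact closure in $\mathcal X_0$. Let $\Omega_1\supset\mathcal U$ be a finite union of open rational boxes with compact closure in $\Omega$. Put $\Theta=\mathcal X_1\times\mathbb R^{d-1}$. There are countably many choices, and we discard a null set of perturbations for each.

The restriction of $f_0$ to $\mathcal X_1\times\Omega_1$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. We use the following facts (van den Dries, 1998; van den Dries & Miller, 1996):

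- Definable sets are closed under Boolean operations and projections.
- Infinite definable sets have positive dimension, and those of less than full dimension are null.
- For a definable map, the points whose fiber has dimension $i$ form a definable set. If this set has dimension $i'$, its preimage has dimension $i+i'$.
- A definable relation with finite fibers is a finite union of graphs of $C^1$ maps on $C^1$ submanifolds.

**A counting principle.** Consider a system with a parameter $\omega\in\mathbb R^{q}$, where $q\le2n^2+2n+1$, and with $e$ real unknowns $(x,y)$, where $x\in\mathcal X_1$. Suppose each admissible $(\omega,x,y)$ specifies one or two distinct points of $\{x\}\times\Omega_1$. Suppose it also imposes a condition of codimension at least $e$ on the second-order Taylor polynomials of $f$ at these points. All these data are assumed semialgebraic. We claim:

> For almost every $\Pi$ and every $\omega$, only finitely many $x$ occur in solutions.

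Let $\mathcal P$ be the space of perturbations and put $L=q+1$. Let $\mathcal T$ be the definable set of tuples $(\Pi,\omega,(x_i,y_i)_{i\le L})$ in which the $x_i$ are distinct and every $(x_i,y_i)$ is a solution.

Polynomials of degree at most $6L-1$ realize arbitrary second-order Taylor polynomials at $2L$ distinct points. To prescribe the data at one point, multiply a quadratic by cubes of affine functions that vanish at the other points but not at that one. Moreover, $6L\le12(n+1)^2\le N$.

For fixed $(\omega,(x_i,y_i)_i)$, the admissible $\Pi$ therefore have codimension at least $Le$. Hence $\dim\mathcal T\le\dim\mathcal P+q$, and for almost every $\Pi$ the fiber of $\mathcal T$ has dimension at most $q$. If some $\omega$ admitted infinitely many $x$, that fiber would have dimension at least $L>q$. This proves the claim.

**Three systems.** In each system, the parameter includes $u\in\Omega_1$ and $\xi\in\mathbb R^n\setminus\{0\}$. The unknowns include $\theta\in\Theta$ and $\lambda>0$. We impose

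$$\operatorname{rank}\partial_uf(x,u)=d,\qquad\nabla_uF(\theta,u)=\lambda\xi.\tag{15}$$

This is a condition of codimension at least $n$, with $n+1$ unknowns. We add one of the following.

(i) There is a further unknown $u'\in\Omega_1\setminus\{u\}$, and $J(\theta,u')=J(\theta,u)$. This adds $n$ unknowns and $n+1$ independent conditions on the Taylor polynomial at $(x,u')$.

(ii) $\operatorname{rank}M(\theta,u)<n$. The row space of $M$ is spanned by the $d$ independent rows of $\partial_uf$ and the $k$ rows $\partial_{x_i}\partial_uF$. The latter are unconstrained by (15), and $k+d>n$. So this adds codimension at least one.

(iii) For a fixed $1\le r\le n$, the parameter also includes an $n\times r$ matrix $E$ of rank $r$, a symmetric $r\times r$ matrix $Q$, and a number $\kappa$. We require

$$\det\big(E^\top\nabla_u^2F(\theta,u)\,E+\lambda Q\big)=\kappa\lambda^r .$$

The left side is a nonconstant polynomial in $\nabla_u^2F$, so this adds codimension at least one.

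The counting principle applies to each system. By (15), the triple $(x,u,\xi)$ determines $(\eta,1)/\lambda$, and hence $\eta$. Thus, for almost every $\Pi$, each system has *finitely many solutions $\theta$ for every parameter*.

Call $(\theta,u)\in\Theta\times\Omega_1$ *bad* if $\operatorname{rank}M<n$, or if $J(\theta,u')=J(\theta,u)$ for some $u'\in\Omega_1\setminus\{u\}$.

When $d=1$, we also need to control bad points with $\nabla_uF=0$. The first kind imposes codimension $n+1$ with $2n$ unknowns $(\theta,u)$. The second imposes codimension $2n+1$ with $3n$ unknowns $(\theta,u,u')$. By the same fiber count, for almost every $\Pi$ these solutions form a set of dimension at most $n-1$. Their values of $\theta$ form a null set.

Fix $\Pi$ outside all the discarded sets. If $d\ge2$, use the rank condition to choose $\mathcal X_1$ and $\Omega_1$ so that $\partial_uf$ has rank $d$ throughout $\mathcal X_1\times\Omega_1$.

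**Exposure.** Fix a nonempty compact $K\subseteq\mathcal U$. By (4), it suffices to show that the set of $\theta$ with a bad maximizer is null. Bad maximizers with $\operatorname{rank}\partial_uf<d$ occur only for $d=1$, and were just handled.

For a positive integer $C$, let

$$\mathcal N_C=\{(u,\xi):u\in K,\ |\xi|=1,\ \xi\cdot(u'-u)\le C|u'-u|^2\text{ for all }u'\in K\}.$$

If $u$ maximizes $F(\theta,\cdot)$ on $K$ and $\nabla_uF\ne0$, Taylor's theorem puts $(u,\nabla_uF/|\nabla_uF|)$ in some $\mathcal N_C$.

Each $\mathcal N_C$ has $n$-dimensional Hausdorff measure zero. To see this, let $0<t<1/(4C)$. Any two points of $\mathcal N_C$ satisfy

$$|(u+t\xi)-(u'+t\xi')|^2\ge(1-4Ct)|u-u'|^2+t^2|\xi-\xi'|^2 .$$

So $(u,\xi)\mapsto u+t\xi$ has a Lipschitz inverse. Its image lies in $\{\operatorname{dist}(\cdot,K)=t\}$. These level sets are disjoint for different $t$, so we can choose $t$ to make the image Lebesgue null.

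By (i) and (ii), each $(u,\xi)$ arises from only finitely many bad pairs $(\theta,u)$ with $\operatorname{rank}\partial_uf=d$. These $\theta$ are therefore given by finitely many locally Lipschitz functions of $(u,\xi)$. Such functions map subsets of $\bigcup_C\mathcal N_C$ to Lebesgue null subsets of $\mathbb R^n$. Exposure follows.

**Envelopes.** Suppose $(c,s)$ is a balanced envelope. Along it, $M$ is an $(n+1)\times n$ matrix of rank $n$. Its signed maximal minors give a nonzero analytic vector $(a,b)(\theta)$ that spans the left null space. Thus

$$a\nabla_uF+(b\cdot\nabla_\theta)\nabla_uF=0.\tag{16}$$

If $b=0$ at some point, then (5) gives $ra=0$, which is impossible. So $b\ne0$. Also $\nabla_uF\ne0$, since otherwise $(1,0)$ would span the left null space. In particular, $\partial_uf$ has rank $d$ along the envelope even when $d=1$.

Let $\theta(t)$ solve $\dot\theta=b(\theta)$. Differentiating the identity $c'^\top\nabla_uF=0$ and using (16) gives

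$$\dot s=-G^{-1}c'^\top(b\cdot\nabla_\theta)\nabla_uF=a\,G^{-1}c'^\top\nabla_uF=0 .$$

So $s$ and $u=c(s)$ are constant along the curve. By (16),

$$\nabla_uF(\theta(t),u)=\lambda(t)\,\xi,\qquad\lambda(t)=\exp\Big(-\int_0^ta\Big),\qquad\xi=\nabla_uF(\theta(0),u).$$

Equation (5) says that $\frac{d}{dt}\log|\det G|=-ra$. Hence $\det G=\kappa\lambda^r$ for a constant $\kappa$. Finally,

$$G=E^\top\nabla_u^2F\,E+\lambda Q,\qquad E=c'(s),\qquad Q=\sum_\alpha\xi_\alpha\nabla^2c_\alpha(s).$$

The curve thus gives infinitely many solutions of (iii) for a single parameter, a contradiction. Lemma A.3 completes the proof. ∎

### A.3 Theorem 5.2

*Proof.* Normalize $S$ to have norm one. By compactness, the rank and curvature conditions hold on a neighborhood $\Theta\times\Omega_1$ of $\{\theta^*\}\times\mathcal U$.

After shrinking $\Theta$, each $J(\theta,\cdot)$ is injective on $\mathcal U$. Otherwise, there would be $\theta_\nu\to\theta^*$ and $u_\nu\ne u'_\nu$ in $\mathcal U$ with equal values of $J$. Along a subsequence, both points converge to the same limit, by injectivity at $\theta^*$. Their normalized differences then accumulate at a nonzero kernel vector of $M$, which is impossible. Exposure now follows from (4).

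Suppose there is a balanced envelope, and put $S=c'G^{-1}c'^\top$. This matrix is symmetric and nonzero, and $S\nabla_uF=0$. If $(a,b)M=0$, the terms containing second derivatives of $c$ cancel in $aG+b\cdot\nabla_\theta G$. So (5) becomes

$$(a,b)\cdot\sum_{\alpha,\beta}S_{\alpha\beta}\,\partial_{u_\alpha}\partial_{u_\beta}J=0 .$$

This holds for every left null vector of $M$, so the sum lies in the column space of $M$. That contradicts the curvature condition, and Lemma A.3 applies. ∎

### A.4 Completeness and Genericity Cannot Be Dropped

**Completeness:** Let $Z$ be constant, let $U$ be uniform on a disc centered at $0$ that omits a point of $\mathcal X_0$, and let $f(x,u)=-|x-u|^2$. This mechanism is rigid (§5.2). Using the familiar rotation ambiguity, put $\hat f(x,u)=f(x,\mathrm{Rot}_{x_1}u)$, where $\mathrm{Rot}_{x_1}$ rotates by the angle $x_1$.

The two models have the same observational law. The responses of the first are polynomials, while those of the second almost surely are not.

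**Genericity:** Let $k=m=2$ and $d=1$. Take $f(x,u)=\cos(u_1+x_1u_2)$ and $\mathcal U=[0,2\pi]\times[1,2]$. Let $Z$ be uniform on $(0,1)^2$, and consider the conditional noise densities

$$p_z(u)\propto e^{z\cdot u},\qquad\hat p_z(u)=p_z(u)+\epsilon\,(u_2-\tfrac32).$$

For small $\epsilon>0$, both are positive densities. The first family is complete. If $\int\phi\,\hat p_z=0$ for almost every $z$, then $\int\phi\,p_z$ is constant in $z$. So $\phi$ is almost everywhere constant, and hence zero. The second family is therefore complete as well.

For any bounded $\psi$, the integral $\int_0^{2\pi}\psi(f(x,u))\,du_1$ does not depend on $u_2$. The observational laws thus agree. However, the response function determines its frequency $u_2$, and the law of $u_2$ differs between the two models.

### A.5 Proposition 6.1

*Proof.* The laws of $(X,Z,U_t)$ are tight. Every subsequence therefore has a further subsequence along which $(X,Z,U_t)$ converges in law to some $(X,Z,U_\infty)$, and $f_t$ converges to a rigid $f_\infty$.

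For bounded continuous $\alpha$ and $\zeta$, put $\bar\alpha(Z)=\mathbb E[\alpha(X)\mid Z]$. By construction,

$$\mathbb E\big[(\alpha(X)-\bar\alpha(Z))\,\zeta(Z,U_t)\big]=0 .$$

The law of $Z$ is fixed, and $\bar\alpha$ can be approximated in $L^1(P_Z)$ by bounded continuous functions. So this identity passes to the limit, which gives $U_\infty\perp\!\!\!\perp X\mid Z$.

The map $(f,u)\mapsto f(\cdot,u)\in\mathcal C$ is continuous, and so is evaluation at $x$. Hence $(X,Z,f_t(\cdot,U_t))$ converges in law to $(X,Z,f_\infty(\cdot,U_\infty))$, and the limit is a backdoor model with the true observational law. By rigidity of $f_\infty$, this limit has the law of $(X,Z,\Gamma)$. All subsequential limits coincide, so the whole sequence converges. ∎
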